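# Collective Symmetry Breaking and the Hierarchy of Near-Zero Hessian Eigenvalues in Weakly Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-zero Hessian eigenvalues have been attributed to symmetries of linear networks, which a nonlinearity of strength $\varepsilon$ lifts to order at most $\varepsilon^2$. We determine the full spectrum at a student–teacher minimum as $\varepsilon\to0$. We treat feedforward networks of any depth built from Lipschitz neurons and softmax attention heads, without normalization layers, with weights in general position and inputs of positive density. Every nonzero eigenvalue is of order $1$, $\varepsilon^2$ or $\varepsilon^4$, and we identify the limiting eigenspaces and leading coefficients. The $\varepsilon^4$ modes come from symmetries that are broken collectively, by two nonlinearities acting together. They make up almost the entire bulk of a deep fully connected network whose hidden layers are much wider than its input and output. For Gaussian Leaky-ReLU networks with Gaussian inputs and all widths proportional to $N$, the hierarchy persists up to $\varepsilon\sim1/\sqrt{\log N}$, apart from $O(N)$ eigenvalues. For generic teachers without attention, gradient flow converges from a neighborhood that does not shrink with $\varepsilon$.

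---

*Introduction—*Most eigenvalues of the loss Hessian of a neural network lie close to zero [1,2]. Kühn and Rosenow [3] recently traced this bulk to symmetry. A linear network is invariant under changes of basis between its layers, and these invariances give zero modes [4,5]. An activation $z+\varepsilon\varphi(z)$ breaks them and turns the zero modes into pseudo-Goldstone modes. Reference [3] bounds their eigenvalues, or masses, by $O(\varepsilon^2)$ and works out the two-layer Gaussian case. It also reports that the lightest modes of a three-layer network seem to follow higher powers. An upper bound leaves open which modes are lifted, and at which order. The output of a deep network involves high powers of $\varepsilon$, so one might expect ever lighter modes as layers are added.

We show that, for weights in general position, the hierarchy stops at $\varepsilon^4$ whatever the depth. Order $1$ is set by the linear input–output map. Order $\varepsilon^2$ is set by the couplings of single nonlinear units to the input and output, and order $\varepsilon^4$ by the couplings between pairs of units. A direction that changes none of these is flat for every $\varepsilon$. The last level is the network analog of collective symmetry breaking in little-Higgs models [6]. In wide deep networks it contains most of the modes, so the $\varepsilon^2$ law describes only a minority of the bulk.

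Other recent accounts of Hessian clusters break the symmetry of a reference configuration [7] or of a partial task [8]. Work on identifiability addresses the exact degeneracies of ReLU networks [9,10], linear attention [11] and polynomial residual networks [12], and curvature lower bounds are known for one hidden layer [13]. These works do not determine the orders at which the linear symmetries are lifted. We borrow the description of a network as a linear system coupled to nonlinear units [14], whose couplings are the "virtual weights" of Ref. [15]. We also use the separation of ridge functions by directional derivatives [16], and a graded-matrix argument familiar from flat limits of kernels [17].

*Networks and their linear responses—*The input is $x\in\mathbb R^{N\times T}$, with one column per token. Ordinary vector inputs have $T=1$. The network contains $K$ nonlinear modules $\varphi_v:\mathbb R^{p_v\times T}\to\mathbb R^{q_v\times T}$ and computes $f\in\mathbb R^{C\times T}$ through

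$$
z_v=A_vx+\varepsilon\sum_{u<v}P_{vu}\,\varphi_u(z_u),\qquad f=Mx+\varepsilon\sum_vG_v\,\varphi_v(z_v).\tag{1}
$$

The *responses* $M,A_v,G_v,P_{vu}$ are polynomials in the parameters $\theta$ and do not depend on $\varepsilon$. We write $A,G,P$ for the stacked matrices. For $T=1$ we allow biases, which make $M$ and $A_v$ affine.

Any feedforward network with activation $z+\varepsilon\varphi(z)$ has the form (1), including networks with skip connections or shared weights. One treats each term $\varepsilon\varphi$ as a source and solves the remaining linear network. A residual network with branch multiplier $\varepsilon$ also has this form, with $\varphi$ its actual activation. We allow two kinds of module.

- A *neuron* has $p_v=q_v=1$ and applies a scalar function $\varphi$ entrywise. This function is Lipschitz, not affine, and $C^1$ outside a finite set. If it consists of just two affine pieces, we require it to be positively homogeneous. Examples are ReLU, tanh, GELU, and $\max(-z,0)$, which gives Leaky ReLU.
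- An *attention head*, for $T\ge2$, has $p_v=3h$ and $q_v=h$. It maps the columns $(\mathbf q_t,\mathbf k_t,\mathbf v_t)$ to $\sum_r\operatorname{softmax}_r(\mathbf q_t\cdot\mathbf k_r)\,\mathbf v_r$, with or without a causal mask.

We make three assumptions.

- **(H1)** Any four or fewer of the $A_v$ (their linear parts) stack to a matrix of full row rank.
- **(H2)** Each $G_v$ has full column rank.
- **(H3)** The input has an almost everywhere positive density and finite moments of all orders.

A dot denotes the derivative along a parameter direction $V$. We write $\langle\cdot\rangle$ for the input average, $|\cdot|$ for the Frobenius norm, and $\|u\|^2=\langle|u|^2\rangle$. The Fisher matrix is defined by $V^\top\mathsf FV=\|\dot f\|^2$, with any fixed value of $\varphi'$ at kinks.

When kinks are hit with probability zero, $\mathsf F$ is the Hessian of $\mathcal L=\frac12\|f_{\theta'}-f_\theta\|^2$ at $\theta'=\theta$. This holds for $C^1$ activations. It also holds for small $\varepsilon$ in networks without attention, since $z_v$ is then strictly monotone along $A_v^\top$.

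*Symmetries of single modules—*Each module has a space $\mathfrak g_v$ of matrix pairs $(\xi,\zeta)$ satisfying $\varphi_v'(s)[\xi s]=\zeta\varphi_v(s)$. For a homogeneous neuron we take the rescalings $\xi=\zeta\in\mathbb R$, and for other neurons $\mathfrak g_v=0$. For a head we take $\xi=\operatorname{diag}(X,-X^\top,Y)$ and $\zeta=Y$, with $X,Y\in\mathbb R^{h\times h}$. The variation

$$
\dot M=0,\quad\dot A_v=\xi_vA_v,\quad\dot G_v=-G_v\zeta_v,\quad\dot P_{vu}=\xi_vP_{vu}-P_{vu}\zeta_u\tag{2}
$$

gives $\dot z_v=\xi_vz_v$ by induction on $v$, and hence $\dot f=0$.

Given $V$, subtract from the variation of the responses the unique variation (2) that leaves each $\dot A_v$ orthogonal to $\{\xi A_v:(\xi,\zeta)\in\mathfrak g_v\}$. Mark the result by a circle, and define the linear maps

$$
D_0V=\dot M,\qquad D_1V=(\dot G^\circ,\dot A^\circ),\qquad D_2V=\dot P^\circ .
$$

Let $\mathcal K_k=\ker D_0\cap\dots\cap\ker D_k$. Thus $\mathcal K_0$ is the symmetry subspace of the linear network studied in Ref. [3]. Parameter space is the orthogonal sum of $\mathcal K_2$ and

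$$
\mathcal E_0=\mathcal K_0^\perp,\qquad\mathcal E_1=\mathcal K_0\cap\mathcal K_1^\perp,\qquad\mathcal E_2=\mathcal K_1\cap\mathcal K_2^\perp .
$$

Put $n_k=\dim\mathcal E_k$ and $n_\infty=\dim\mathcal K_2$. None of these spaces depends on $\varepsilon$ or on the data.

*Three mass scales—*Let $\Phi$ stack the $\varphi_v(z_v)$, and let $\Phi'$ be the block-diagonal derivative. Differentiating (1) gives $\dot z=(1-\varepsilon P\Phi')^{-1}(\dot Ax+\varepsilon\dot P\Phi)$. The inverse exists because $P\Phi'$ is nilpotent. Therefore, exactly,

$$
\dot f=\mathcal J_\varepsilon(D_0V,\ \varepsilon D_1V,\ \varepsilon^2D_2V),\tag{3}
$$

$$
\mathcal J_\varepsilon(m,\gamma,\alpha,\pi)=mx+\gamma\Phi+G\Phi'(1-\varepsilon P\Phi')^{-1}(\alpha x+\pi\Phi).\tag{4}
$$

In particular $\mathcal K_2\subseteq\ker\mathsf F$ for every $\varepsilon$. All higher powers of $\varepsilon$ sit inside $\mathcal J_\varepsilon$. The central step is to show that $\mathcal J_0$ is already injective (Appendix B), so that these powers cannot create further scales.

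**Theorem 1.** *Assume (H1)–(H3). For all sufficiently small $\varepsilon>0$ the following hold.*

*(i) $\ker\mathsf F=\mathcal K_2$.*

*(ii) The nonzero eigenvalues of $\mathsf F$ are*

$$
\lambda_{k,i}=\varepsilon^{2k}\big(\mu_{k,i}+o(1)\big),\qquad k=0,1,2,\quad i=1,\dots,n_k .
$$

*The $\mu_{k,i}$ are strictly positive. They are the eigenvalues of the quadratic form on $\mathcal E_k$ obtained by minimizing $\|\mathcal J_0(D_0Y_0,D_1Y_1,D_2Y_2)\|^2$ over $Y_j\in\mathcal E_j$ for $j<k$, with $Y_k$ fixed and $Y_j=0$ for $j>k$.*

*(iii) A unit eigenvector for $\lambda_{k,i}$ has a component of size $O(\varepsilon^{|j-k|})$ in $\mathcal E_j$.*

By (iii), the squared overlap with the symmetry subspace is $O(\varepsilon^2)$, $1-O(\varepsilon^2)$ and $1-O(\varepsilon^4)$ on the three levels.

Some assumption of general position is necessary. In the chain $z_v=A_vx+\varepsilon\tanh z_{v-1}$ with $f=\varepsilon\tanh z_K$, which violates (H2), varying $A_1$ has curvature of order $\varepsilon^{2K}$.

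*Collective breaking in fully connected networks—*Consider a bias-free network with activation $z+\varepsilon\varphi(z)$, weights $W_1,\dots,W_L$, and widths $N_0=N,N_1,\dots,N_L=C$. Grouped by layer, its responses are

$$
M=W_L\cdots W_1,\quad A^l=W_l\cdots W_1,\quad G^l=W_L\cdots W_{l+1},\quad P^{lm}=W_l\cdots W_{m+1}.
$$

Write $V_l=\dot W_l$, let $A^0$ and $G^L$ be identities, and define

$$
\mathcal C=\{V:\ V_lA^{l-1}=0\ \text{ and }\ G^lV_l=0\ \text{ for all }l\}.\tag{5}
$$

**Theorem 2.** *Let $N_0,\dots,N_{L-1}\ge4$. For almost all weights, (H1) and (H2) hold. The space $\mathcal K_2$ consists of the neuron rescalings if $\varphi$ is homogeneous, and is zero otherwise. Moreover $\mathcal K_1=\mathcal K_2\oplus\mathcal C$. With $r=\min_lN_l$,*

$$
n_0=r(N+C-r),\qquad n_2=\sum_{l=2}^{L-1}\Big(N_{l-1}-\min_{m\le l-1}N_m\Big)\Big(N_l-\min_{m\ge l}N_m\Big).\tag{6}
$$

Equation (5) exhibits the mechanism. Shift a single matrix $W_l$ along $\mathcal C$. If all activations below it are linear, the shift annihilates every signal that arrives. If all activations above it are linear, the change never reaches the output. Either condition alone makes the shift an exact symmetry. Breaking it takes one nonlinearity on each side, so the amplitude is $\varepsilon^2$ and the curvature is $\varepsilon^4$.

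For $L\ge3$ and a common hidden width $w\ge N,C$, we get $n_2=(L-2)(w-N)(w-C)$. This is a fraction of all parameters that tends to one as $w$ grows. A Leaky-ReLU network with widths $(20,200,200,200,3)$ has the following spectrum.

| Order | $1$ | $\varepsilon^2$ | $\varepsilon^4$ | $0$ |
|---|---|---|---|---|
| Multiplicity | 60 | 13,020 | 70,920 | 600 |

The student–teacher networks of Ref. [3] with a tunable $\varepsilon$ have $n_2=0$. Their lifted modes are thus of exact order $\varepsilon^2$ as $\varepsilon\to0$. The three-layer example, with widths $(20,20,20,3)$, is nevertheless close to having collective modes. Let $u$ be a left singular vector of $W_1$ with singular value $s$, and take $V_2=yu^\top$ with $W_3y=0$. Then

$$
\dot f=\varepsilon\,W_3\operatorname{diag}\big(\varphi'(z^2)\big)\,y\;u^\top\big(W_1x+\varepsilon\varphi(W_1x)\big).
$$

The curvature on this 17-dimensional space is $O(\varepsilon^2(s+\varepsilon)^2)$. A square Gaussian matrix has a small least singular value, so this is a candidate explanation for the steep branches in Fig. S1 of Ref. [3].

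*Residual networks and transformers—*Let $E\in\mathbb R^{w\times N}$ embed each token in a residual stream $y$ of width $w$. Each sublayer adds $\varepsilon\sum_vW_v^{\rm out}\varphi_v(W_v^{\rm in}y)$ to the stream, summed over its modules. A matrix $U\in\mathbb R^{C\times w}$ reads out each token. The responses are

$$
M=UE,\quad A_v=W_v^{\rm in}E,\quad G_v=UW_v^{\rm out},\quad P_{vu}=W_v^{\rm in}W_u^{\rm out},
$$

where $P_{vu}$ is present only if $u$ lies in an earlier sublayer than $v$. Let $Q_{\rm last}$ be the sum of the $q_v$ over the last sublayer, and $Q$ their sum over all other sublayers.

**Theorem 3.** *Suppose $N\ge w\ge4\max_vp_v$ and $C\ge\max_vq_v$, and suppose the $p_v$ of the last sublayer sum to at least $w$. For almost all weights, (H1) and (H2) hold. With $r=\min(w,C)$,*

$$
n_0=r(N+C-r),\qquad n_2=(w-r)\,Q,\qquad n_\infty=w^2+\sum_v\dim\mathfrak g_v+(w-r)\,Q_{\rm last}.
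$$

Here the collective modes write into the part of the stream that the readout ignores. They affect the output only through a later module. The theorem covers ordinary ReLU or GELU branches with a small multiplier.

*Large width—*Theorem 1 takes $\varepsilon\to0$ at fixed size. We now show that the hierarchy does not depend on this order of limits. Let $T=1$, $\varphi(z)=\max(-z,0)$ and $x\sim\mathcal N(0,1_N)$, without biases. Write $a_v$ for the rows of $A$, and put

$$
g=\min_v|G_v|,\qquad\rho=\max_v\|z_v-a_v\cdot x\|,\qquad\bar\Phi=\langle\Phi\rangle,
$$

$$
\mathcal Q(V)=|\dot M|^2+\varepsilon^2\big(|\dot G^\circ|^2+|\dot A^\circ|^2+|\dot G^\circ\bar\Phi|^2\big)+\varepsilon^4\big(|\dot P^\circ|^2+|\dot P^\circ\bar\Phi|^2\big).
$$

**Theorem 4.** *Fix $B\ge1$ and $\beta>0$. In this setting, suppose $A,G,P$ have operator norm at most $B$. Suppose also that $|a_v|\ge1/B$, that $|a_u\cdot a_v|\le K^{-\beta}$ for $u\ne v$, and that $g\ge K^{-1/\beta}$. There are $c>0$ and $K_0$, depending only on $B$ and $\beta$, such that $K\ge K_0$ and $\varepsilon+\rho^{1/6}\le cg^2$ imply*

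$$
c\,g^4\,\mathcal Q(V)\le V^\top\mathsf FV\le\mathcal Q(V)/c\qquad\text{for all }V .
$$

The terms containing $\bar\Phi$ have rank at most $C+K$. They are caused by the nonzero mean of the activation, like the known mean-gradient outliers [3,18].

**Corollary.** *Fix $L\ge3$ and $\kappa>1$. Take a fully connected Leaky-ReLU network with $C=N$, hidden widths $\kappa N$, independent $\mathcal N(0,1/N)$ weights, and standard Gaussian inputs. There is $c>0$ such that, for any sequence $0<\varepsilon\le c/\sqrt{\log N}$, the following holds with probability tending to one. Apart from $O(N)$ exceptions, the eigenvalues fall into three groups lying in $[c\varepsilon^{2k},\varepsilon^{2k}/c]$, $k=0,1,2$. Up to $O(N)$, the groups have sizes $N^2$, $(L-1)(2\kappa-1)N^2$ and $(L-2)(\kappa-1)^2N^2$.*

*Relaxation—*Theorem 1 gives the rates $1,\varepsilon^2,\varepsilon^4$ for the linearized gradient flow. The same scales control the nonlinear flow on a region of fixed size.

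**Theorem 5.** *Let $T=1$. Suppose the teacher $\theta$ satisfies (H1)–(H3) and that $n_0,n_1,n_2$ are constant near $\theta$, as they are for generic $\theta$. There is a neighborhood of $\theta$, independent of $\varepsilon$, from which every gradient-flow trajectory of $\mathcal L$ converges to a point of zero loss, for all small $\varepsilon>0$. The loss is $O(\varepsilon^2)$ after a time $O(\log\frac1\varepsilon)$ and $O(\varepsilon^4)$ after a time $O(\varepsilon^{-2}\log\frac1\varepsilon)$. It then decays at least as fast as $e^{-c\varepsilon^4t}$, with $c>0$ independent of $\varepsilon$.*

*Conclusion—*For weak nonlinearity and weights in general position, the Hessian bulk has at most two nonzero mass scales, and linear algebra on the responses decides the scale of each mode. Depth adds the collectively broken level at $\varepsilon^4$ and nothing lighter. In wide deep networks this level holds most of the parameters.

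The results concern weak coupling. We do not prove a separation of scales for plain ReLU networks at $\varepsilon=1$, and we do not treat normalization layers. Away from interpolating minima, the spectral statements apply to the Fisher matrix rather than to the full Hessian.

## References

[1] L. Sagun, U. Evci, V. U. Güney, Y. Dauphin, and L. Bottou, arXiv:1706.04454.

[2] B. Ghorbani, S. Krishnan, and Y. Xiao, ICML (2019).

[3] M. Kühn and B. Rosenow, arXiv:2607.07845.

[4] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka, ICLR (2021).

[5] S. P. Singh, G. Bachmann, and T. Hofmann, NeurIPS (2021).

[6] N. Arkani-Hamed, A. G. Cohen, and H. Georgi, Phys. Lett. B **513**, 232 (2001).

[7] Y. Arjevani, arXiv:2610.09919.

[8] I. T. Ersoy, B. Ladewig, and K. Wiesner, arXiv:2611.00745.

[9] J. E. Grigsby, K. Lindsey, and D. Rolnick, arXiv:2306.06179.

[10] M. Grillo and G. Montúfar, arXiv:2605.03601.

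[11] N. W. Henry, G. L. Marchetti, and K. Kohn, arXiv:2408.17221.

[12] I. Dahlgren, G. L. Marchetti, and K. Kohn, arXiv:2610.33738.

[13] K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon, arXiv:1706.03175.

[14] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai, SIAM J. Math. Data Sci. **3**, 930 (2021).

[15] N. Elhage et al., *A Mathematical Framework for Transformer Circuits* (2021).

[16] P. Diaconis and M. Shahshahani, SIAM J. Sci. Stat. Comput. **5**, 175 (1984).

[17] S. Barthelmé and K. Usevich, SIAM J. Matrix Anal. Appl. **42**, 17 (2021).

[18] R. Karakida, S. Akaho, and S. Amari, Neural Comput. **33**, 2274 (2021).

[19] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Theorem 4.5.9.

[20] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).

## End Matter

The symbols $\lesssim$ and $\asymp$ hide constants independent of $\varepsilon$. Call $(m,\gamma,\alpha,\pi)$ *admissible* if $\pi$ is strictly block lower triangular and each $\alpha_v$ is orthogonal to $\{\xi A_v:(\xi,\zeta)\in\mathfrak g_v\}$. The arguments in (3) are admissible. We write $s_v=A_vx$.

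*Appendix A: Proof of Theorem 1—*As $\varepsilon\to0$, $z_v\to s_v$ pointwise. Since $A_v$ is surjective, $s_v$ is a continuity point of $\varphi_v'$ for almost every $x$. Expression (4) is bounded by a polynomial in $|x|$, uniformly for $\varepsilon\le1$. Dominated convergence gives $\mathcal J_\varepsilon\to\mathcal J_0$ in $L^2$. The domain is finite dimensional, so the convergence holds in operator norm.

Write $V=\sum_k\varepsilon^{-k}Y_k$ with $Y_k\in\mathcal E_k$. By (3),

$$
\dot f=\mathcal J_\varepsilon\big(D_0Y_0,\ \ D_1Y_1+\varepsilon D_1Y_0,\ \ D_2Y_2+\varepsilon D_2Y_1+\varepsilon^2D_2Y_0\big).
$$

Hence, on $\mathcal K_2^\perp$,

$$
\mathsf F=SH_\varepsilon S,\qquad S=\operatorname{diag}(1,\varepsilon,\varepsilon^2),
$$

where $H_\varepsilon$ converges to the form $H_0(Y)=\|\mathcal J_0(D_0Y_0,D_1Y_1,D_2Y_2)\|^2$. Each $D_k$ is injective on $\mathcal E_k$, and $\mathcal J_0$ is injective on admissible tuples by Appendix B. Thus $H_0$ is positive definite, which proves (i).

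Factor $H_\varepsilon=R\Delta R^\top$, with $R$ block lower triangular with unit diagonal and $\Delta$ block diagonal. Both factors converge. The limiting blocks $\Delta_k$ are the successive Schur complements of $H_0$, which are the forms in (ii). Now

$$
\mathsf F=\tilde R\,\operatorname{diag}(\Delta_0,\varepsilon^2\Delta_1,\varepsilon^4\Delta_2)\,\tilde R^\top,\qquad\tilde R=SRS^{-1}=1+O(\varepsilon).
$$

By Ostrowski's theorem [19], congruence by $\tilde R$ multiplies each ordered eigenvalue by a factor between the extreme eigenvalues of $\tilde R\tilde R^\top$. This proves (ii).

Let $\mathsf Fp=\lambda p$ with $|p|=1$ and $\lambda\asymp\varepsilon^{2k}$. Then $|Sp|^2\asymp\lambda$, so $|p_j|\lesssim\varepsilon^{k-j}$. Also $p=\lambda^{-1}SH_\varepsilon Sp$, so $|p_j|\lesssim\varepsilon^{j-k}$. This proves (iii). ∎

*Appendix B: Injectivity of $\mathcal J_0$—*Here "polynomial" means equal almost everywhere to a polynomial. Let $e_T$ be the last coordinate vector of $\mathbb R^T$.

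**Lemma 1.** *Every module $\varphi$ has the following properties.*

*(a) If a linear combination of the entries of $\varphi(s)$ is polynomial, the coefficients of the last column vanish.*

*(b) If $\varphi'(s)[\eta e_T^\top]$ is polynomial, then $\eta=0$.*

*(c) Let $G$ be injective, and let $\gamma\varphi(s)+G\varphi'(s)[\xi s+\eta]$ be polynomial, where the constant $\eta$ occurs only for $T=1$. Then $\eta=0$ and $\gamma=-G\zeta$ for some $\zeta$ with $(\xi,\zeta)\in\mathfrak g$.*

*Proof for neurons.* A Lipschitz function that is not affine is not polynomial, and neither is its derivative. This gives (a) and (b).

For (c), take the last column. Projecting onto $G^\perp$ shows that $\gamma=-G\zeta$ for a scalar $\zeta$. So

$$
(\xi s+\eta)\varphi'-\zeta\varphi=\ell(s)
$$

for a polynomial $\ell$. It is affine, because the left side grows at most linearly. The equation makes $\varphi$ smooth wherever $\xi s+\eta\neq0$. There are three cases.

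- If $\xi=\eta=0$, then $\zeta=0$.
- If $\xi=0\ne\eta$, differentiating twice gives $\varphi''\propto e^{\zeta s/\eta}$. Boundedness of $\varphi'$ forces $\varphi''=0$, which is excluded.
- If $\xi\ne0$, put $t=s+\eta/\xi$. Differentiating twice gives $\varphi''\propto|t|^{\zeta/\xi-2}$ on each half-line. No power is integrable on $(0,\infty)$, so boundedness of $\varphi'$ forces $\varphi''=0$ on both. Thus $\varphi$ has two affine pieces with a kink at $t=0$. By our convention it is homogeneous, so $\eta=0$. Both slopes satisfy $(\xi-\zeta)\varphi'=\ell'$, so $\zeta=\xi$.

*Proof for heads.* Let $p_{tr}$ be the attention weights. For (a), the gradient of $\sum_tc_t\cdot\varphi_t$ in $\mathbf v_T$ is $\sum_tp_{tT}c_t$. Only the term $t=T$ depends on $\mathbf q_T$. For generic keys it is bounded and nonconstant in $\mathbf q_T$, unless $c_T=0$.

For (b) and (c), let the first $T-1$ tokens equal $s'=(\mathbf q',\mathbf k',\mathbf v')$ and the last equal $s=(\mathbf q,\mathbf k,\mathbf v)$. Put $\Delta s=s-s'$. With or without the mask, the last output is

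$$
\mathbf v'+p\,\Delta\mathbf v,\qquad p=\frac{\omega}{1+\omega},\qquad\omega=\frac{e^{\mathbf q\cdot\Delta\mathbf k}}{T-1}.
$$

Its variation within this family is

$$
\dot{\mathbf v}'+p\,\Delta\dot{\mathbf v}+p(1-p)\,(\dot{\mathbf q}\cdot\Delta\mathbf k+\mathbf q\cdot\Delta\dot{\mathbf k})\,\Delta\mathbf v .
$$

The function $\omega$ satisfies no nontrivial algebraic equation with polynomial coefficients. So $1$, $p$ and $p(1-p)$ are linearly independent over the polynomials.

In (b), this gives $\eta_{\mathbf v}=0$ and $\eta_{\mathbf q}\cdot\Delta\mathbf k+\mathbf q\cdot\eta_{\mathbf k}\equiv0$, so $\eta=0$.

In (c), let $\xi_{\mathbf q},\xi_{\mathbf k},\xi_{\mathbf v}$ be the block rows of $\xi$. For all $s$ and $\Delta s$ we obtain

$$
\gamma\Delta\mathbf v+G\xi_{\mathbf v}\Delta s=0,\qquad(\xi_{\mathbf q}s)\cdot\Delta\mathbf k+\mathbf q\cdot(\xi_{\mathbf k}\Delta s)=0 .
$$

The first identity gives $\xi_{\mathbf v}s=Y\mathbf v$ and $\gamma=-GY$. In the second, setting $\mathbf q=0$ shows that $\xi_{\mathbf q}s=X\mathbf q$. It then follows that $\xi_{\mathbf k}s=-X^\top\mathbf k$. ∎

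**Lemma 2.** *Under (H1)–(H3), $\mathcal J_0$ is injective on admissible tuples.*

*Proof.* Suppose that, almost everywhere,

$$
mx+\sum_v\psi_v+\sum_{u<v}\psi_{vu}=0,
$$

where

$$
\psi_v=\gamma_v\varphi_v(s_v)+G_v\varphi_v'(s_v)[\alpha_vx],\qquad\psi_{vu}=G_v\varphi_v'(s_v)[\pi_{vu}\varphi_u(s_u)].
$$

We apply constant directional derivatives in $x$, in the sense of distributions. These commute. One derivative along $\ker A_i\cap\ker A_j$ annihilates $\psi_{ij}$. Two derivatives along $\ker A_i$ annihilate $\psi_i$, and any two annihilate $mx$.

*Step 1: $\pi=0$.* Fix $u<v$. Every term $\psi_i$ or $\psi_{ij}$ other than $\psi_{vu}$ omits at least one of the indices $u,v$. Suppose it omits $u$. By (H1), there is a direction that fixes $s_v$ and the arguments $s_i,s_j$ of that term, while moving $s_u$ in any prescribed direction. The case where $v$ is omitted is symmetric.

Use such directions to annihilate all the other terms, and add further derivatives as needed. For some $n$ we obtain

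$$
G_v\,(\partial^n\varphi_v')(s_v)\big[\pi_{vu}\,(\partial^n\varphi_u)(s_u)\big]=0,
$$

where the two symbols $\partial^n$ are arbitrary, independent products of $n$ directional derivatives. The map $x\mapsto(s_u,s_v)$ is surjective, so this is an identity in two independent variables.

Integrate it against a test function $\chi(s_u)$. The arrays $\int\chi\,\partial^n\varphi_u$ span a subspace of $\mathbb R^{q_u\times T}$. Any array orthogonal to this subspace defines a polynomial combination of the entries of $\varphi_u$. By Lemma 1(a), the subspace contains $ye_T^\top$ for every $y$.

Hence all $n$th derivatives of $G_v\varphi_v'(s_v)[\pi_{vu}ye_T^\top]$ vanish, and this function is polynomial. By (H2) and Lemma 1(b), $\pi_{vu}y=0$.

*Step 2: $\alpha=0$, $\gamma=0$ and $m=0$.* Fix $v$. Each $\psi_i$ with $i\ne v$ can be annihilated by two derivatives that move $s_v$ in prescribed directions. Take $y\in\ker A_v$, and differentiate in addition along $ye_T^\top$. This turns $\psi_v$ into $G_v\varphi_v'(s_v)[\alpha_vye_T^\top]$, a function of $s_v$ alone. All its derivatives of high enough order vanish, so it is polynomial. Lemma 1(b) gives $\alpha_vy=0$.

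Therefore $\alpha_vx=\xi s_v+\eta$, with $\eta=0$ in the absence of biases. So $\psi_v$ is itself a function of $s_v$, and the same annihilation shows that it is polynomial. Lemma 1(c) gives $\alpha_v=\xi A_v$ and $\gamma_v=-G_v\zeta$ with $(\xi,\zeta)\in\mathfrak g_v$. Admissibility forces $\xi=0$, and hence $\zeta=0$. Finally $mx=0$ gives $m=0$. ∎

*Appendix C: Multiplicities—*Each of (H1) and (H2) holds for almost all weights once it holds for one choice, since it is a rank condition on polynomial matrices. In both theorems, $n_0$ is the dimension $r(N+C-r)$ of the variety of $C\times N$ matrices of rank at most $r$ (see also [5]).

*Proof of Theorem 2.* Choose matrices $R_l\in\mathbb R^{N_l\times4}$ whose rows, over all hidden layers, are distinct points $(1,t,t^2,t^3)$. Set $W_1=R_1(1_4\ \ 0)$ and $W_l=R_lR_{l-1}^+$, where $R^+$ is the pseudoinverse. Then $A^l=R_l(1_4\ \ 0)$, and (H1) holds by the Vandermonde determinant. Positive weights give (H2).

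Let $\mathcal R$ be the space of rescalings $V_l=\xi_lW_l-W_l\xi_{l-1}$, with $\xi_l$ diagonal and $\xi_0=\xi_L=0$. Put $\mathcal R=0$ if $\varphi$ is not homogeneous. These directions realize every variation (2). So $\mathcal K_1=\mathcal R\oplus\{\dot M=\dot A=\dot G=0\}$.

With $A^L=G^0=M$, we have

$$
\dot A^l=V_lA^{l-1}+W_l\dot A^{l-1},\qquad\dot G^{l-1}=G^lV_l+\dot G^lW_l.\tag{C1}
$$

Thus the second summand is $\mathcal C$. On $\mathcal C$ we have $V_1=V_L=0$, and $\dot P^{l,l-1}=V_l$ for the other layers. So $D_2$ is injective on $\mathcal C$, and $\mathcal K_2=\mathcal R$. Finally,

$$
\dim\mathcal C=\sum_l(N_{l-1}-\operatorname{rank}A^{l-1})(N_l-\operatorname{rank}G^l),
$$

and inserting the generic ranks gives (6). ∎

*Proof of Theorem 3.* Generically $E$ is surjective, $U$ has rank $r$, and the stacked $W^{\rm in}$ of the last sublayer is injective. The dimension assumptions give (H1) and (H2).

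The variations (2) are realized by $\dot W_v^{\rm in}=\xi_vW_v^{\rm in}$ and $\dot W_v^{\rm out}=-W_v^{\rm out}\zeta_v$. After subtracting one of them, an element of $\mathcal K_1$ has $\dot M=\dot A=\dot G=0$. The equation $W^{\rm in}\dot E=-\dot W^{\rm in}E$ then gives $\dot E=XE$ for some $X$.

Subtract the change of basis of the stream generated by $X$, which fixes all responses. Now $\dot E=0$. Surjectivity of $E$ gives $\dot W^{\rm in}=0$ and $\dot U=0$, and the only remaining condition is $U\dot W_u^{\rm out}=0$. Both subtractions are unique, so

$$
\dim\mathcal K_1=\sum_v\dim\mathfrak g_v+w^2+(w-r)(Q+Q_{\rm last}).
$$

On the remaining directions, $\dot P_{vu}=W_v^{\rm in}\dot W_u^{\rm out}$. These all vanish exactly when $\dot W_u^{\rm out}=0$ outside the last sublayer. ∎

*Appendix D: Bounds uniform in the width—*In the proof of Theorem 4, constants depend only on $B$ and $\beta$. We use the Gaussian Poincaré inequality $\operatorname{Var}u\le\langle|\nabla u|^2\rangle$ and the concentration bound $\|u-\langle u\rangle\|_{L^4}\lesssim\operatorname{Lip}u$.

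Put $\tilde\Phi=\Phi-\bar\Phi$. For $\tau=(b_0,m,\gamma,b,\alpha,\pi)$ with $\alpha_v\perp a_v$ and $\pi$ strictly lower triangular, define

$$
\mathcal U_\varepsilon\tau=b_0+mx+\gamma\tilde\Phi+G\Phi'(1-\varepsilon P\Phi')^{-1}(b+\alpha x+\pi\tilde\Phi).
$$

By (3), $\dot f=\mathcal U_\varepsilon\tau$ for

$$
\tau=\big(\varepsilon\dot G^\circ\bar\Phi,\ \dot M,\ \varepsilon\dot G^\circ,\ \varepsilon^2\dot P^\circ\bar\Phi,\ \varepsilon\dot A^\circ,\ \varepsilon^2\dot P^\circ\big),
$$

and this tuple has $|\tau|^2=\mathcal Q(V)$.

*(i) Upper bound.* For $\varepsilon B\le\frac12$, the map $x\mapsto z$ is $2B$-Lipschitz. By the Poincaré inequality, $\tilde\Phi$ has covariance at most $4B^2$. Hence $\|\mathcal U_\varepsilon\tau\|\lesssim|\tau|$.

*(ii) Perturbation.* The signs of $z_v$ and $s_v$ differ with probability $\lesssim t+\rho^2/t^2$ for every $t>0$. This is $\lesssim\rho^{2/3}$ for $t=\rho^{2/3}$. Also $\nabla z=A+O(\varepsilon)$ in operator norm. The Poincaré inequality therefore gives

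$$
\|y\cdot(\tilde\Phi_\varepsilon-\tilde\Phi_0)\|^2\lesssim(\rho^{2/3}+\varepsilon^2)|y|^2\qquad\text{for all }y.
$$

Let $\chi=b+\alpha x+\pi\tilde\Phi_0$. By Cauchy–Schwarz and concentration,

$$
\|G(\Phi_\varepsilon'-\Phi_0')\chi\|^2\lesssim\rho^{1/3}\sum_v\|\chi_v\|_{L^4}^2\lesssim\rho^{1/3}|\tau|^2 .
$$

The factor $(1-\varepsilon P\Phi')^{-1}$ is $1+O(\varepsilon)$. Altogether, $\|(\mathcal U_\varepsilon-\mathcal U_0)\tau\|\lesssim(\varepsilon+\rho^{1/6})|\tau|$.

*(iii) Lower bound at $\varepsilon=0$.* Let $F=\mathcal U_0\tau$, and put $e_v=a_v/|a_v|$ and $\nu=\max_{u\ne v}|e_u\cdot e_v|\le B^2K^{-\beta}$. Fix an even $n$ with $\beta(n-2)>2+2/\beta$.

We use the Hermite tensors $\hat F_d=\langle\nabla^dF\rangle$, for which $\|F\|^2=\sum_d|\hat F_d|^2/d!$. For a standard normal $y$, put $h_d=\langle\varphi^{(d)}(y)\rangle$. Since $\varphi''=\delta$, we have $h_d\ne0$ for even $d\ge2$ and $h_d=0$ for odd $d\ge3$.

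Contract $\hat F_{2n+1}$ with the symmetrized tensor $t_{vu}=\operatorname{Sym}(e_v^{\otimes(n+1)}\otimes e_u^{\otimes n})$, for $u<v$. There are three kinds of contribution.

- The function $\varphi'(s_v)\tilde\varphi(s_u)$, where $\tilde\varphi$ is centered, contributes $|a_u|$ times a continuous function of $e_u\cdot e_v$. Its value at zero is $h_{n+2}h_n\ne0$.
- Every other pair function has its Hermite tensor supported on a plane onto which $e_u$ or $e_v$ projects with norm $O(\nu)$. It contributes $O(\nu^n)$ times its coefficient.
- A single-neuron term has a tensor in which all factors but at most one equal some $e_i$. It contributes $O(\nu^{n-1})$ times its coefficient.

The plane argument also shows that distinct $t_{vu}$ have inner products $O(\nu^n)$. As $K^2\nu^n\to0$, their Gram matrix is bounded. Summing squares over the pairs gives

$$
g|\pi|\lesssim\|F\|+K^2\nu^{n-1}|\tau|.\tag{D1}
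$$

Let $F^*$ be $F$ without its $\pi$ terms. By (i), $\|F^*\|\lesssim\|F\|+|\pi|$. In degrees $n$ and $n+1$, neuron $v$ contributes to the Hermite tensors of $F^*$ the terms

$$
h_n\Big(|a_v|\,\gamma_v\otimes e_v^{\otimes n}+n\,G_v\otimes\operatorname{Sym}\big(e_v^{\otimes(n-1)}\otimes\alpha_v\big)\Big)\qquad\text{and}\qquad h_{n+2}\,b_v\,G_v\otimes e_v^{\otimes(n+1)} .
$$

The two summands in degree $n$ are orthogonal, since $\alpha_v\perp e_v$. Contributions of different neurons have normalized inner products $O(\nu^{n-2})$, and $K\nu^{n-2}\to0$. Hence

$$
|\gamma|+g|\alpha|+g|b|\lesssim\|F^*\| .
$$

By (i) again, $|b_0|+|m|\lesssim\|F^*\|+|\gamma|+|\alpha|+|b|$. Combining these bounds with (D1) and $g\le B$ gives

$$
|\tau|\lesssim g^{-2}\big(\|F\|+K^2\nu^{n-1}|\tau|\big).
$$

For large $K$ the last term is absorbed, by the choice of $n$. So $\|\mathcal U_0\tau\|\gtrsim g^2|\tau|$. Together with (i) and (ii), this proves Theorem 4. ∎

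*Proof of the Corollary.* All statements below hold with probability tending to one, with constants depending on $L$ and $\kappa$.

The singular values of a standard Gaussian $m\times n$ matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [20]. Apply this to each $W_l$, to its restriction to the range of $A^{l-1}$, and likewise to the transposes. All $W_l$ then have bounded norm, and the $N$ nonzero singular values of each $A^l$ and $G^l$ are $\asymp1$.

A row $a_v$ of $A^l$ is an independent Gaussian row of $W_l$ multiplied by $A^{l-1}$. Hence $|a_v|\asymp1$ and $|a_u\cdot a_v|\lesssim\sqrt{(\log N)/N}$. The transposed argument gives $g\asymp1$.

The function $z_v-a_v\cdot x$ is $O(\varepsilon)$-Lipschitz, so its variance is $O(\varepsilon^2)$. Its mean is the product of a row of $W_l$ with an independent vector of norm $O(\varepsilon\sqrt N)$. Thus $\rho\lesssim\varepsilon\sqrt{\log N}$, and Theorem 4 applies with $\beta=1/3$.

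On a subspace of codimension $O(N)$ we have $\dot A_v\perp a_v$ for all $v$, $\dot G\bar\Phi=0$ and $\dot P\bar\Phi=0$. There $\mathcal Q$ equals

$$
\mathcal Q'=|\dot M|^2+\varepsilon^2(|\dot G|^2+|\dot A|^2)+\varepsilon^4|\dot P|^2 .
$$

We claim that, for all $V$,

$$
\mathcal Q'(V)\asymp\operatorname{dist}(V,\mathcal K_0)^2+\varepsilon^2\operatorname{dist}(V,\mathcal C)^2+\varepsilon^4|V|^2 .
$$

The upper bound follows from the bounded norms. For the lower bound, treat the three terms in turn.

- The map $D_0$ contains the block $V_1\mapsto G^1V_1$, which is surjective with singular values $\asymp1$. So $|\dot M|\gtrsim\operatorname{dist}(V,\mathcal K_0)$.
- Equation (C1) and the singular value bounds give $|\dot M|+|\dot A|+|\dot G|\gtrsim\operatorname{dist}(V,\mathcal C)$.
- Each $W_l$ is itself one of the responses, so $|\dot A|+|\dot G|+|\dot P|\gtrsim|V|$.

We have $\mathcal C\subset\mathcal K_0$, $\operatorname{codim}\mathcal K_0=N^2$ and $\dim\mathcal C=(L-2)(\kappa-1)^2N^2$. The min–max principle now gives the three groups, up to a shift of $O(N)$ in the eigenvalue index. ∎

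*Appendix E: Gradient flow—*Near $\theta$, rescale each homogeneous neuron in (1) so that $A_v-A_v(\theta)$ is orthogonal to $A_v(\theta)$. This leaves $f$ unchanged and defines smooth normalized responses $(M;G^\circ,A^\circ;P^\circ)$. Their differentials at $\theta$ are $D_0,D_1,D_2$.

Choose $n_0$ independent components of $M$ as coordinates $y_0$. Add $n_1$ components of $(G^\circ,A^\circ)$ as $y_1$ and $n_2$ components of $P^\circ$ as $y_2$. Complete these to a chart centered at $\theta$. Since the ranks are constant, $M$ depends only on $y_0$, $(G^\circ,A^\circ)$ only on $(y_0,y_1)$, and $P^\circ$ only on $y=(y_0,y_1,y_2)$.

For small $\varepsilon$, kinks have probability zero throughout the chart, so $f$ is $C^1$ as a map into $L^2$. As in Appendix A, its derivative in $y$ is $\mathcal B_{\varepsilon,y}S$, where $\mathcal B_{\varepsilon,y}$ tends to an injective operator as $(\varepsilon,y)\to0$. Integrating along the segment from $0$ to $y$ gives $f-f_\theta=\bar{\mathcal B}Sy$, with $\bar{\mathcal B}$ close to the same limit. On a chart of fixed small size we therefore have

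$$
\mathcal L\asymp|Sy|^2,\qquad y\cdot\nabla\mathcal L\gtrsim\mathcal L,\qquad|\nabla_{y_j}\mathcal L|\lesssim\varepsilon^j\sqrt{\mathcal L}.
$$

Split $y\cdot\nabla\mathcal L$ into the blocks $j\le k$ and $j>k$. This gives

$$
\sqrt{\mathcal L}\lesssim\varepsilon^{-k}|\nabla\mathcal L|+\varepsilon^{k+1}|y|,
$$

where the last term is absent for $k=2$. So there is a constant $\Lambda$ such that

$$
|\nabla\mathcal L|\gtrsim\varepsilon^k\sqrt{\mathcal L}\tag{E1}
$$

for $k=0,1$ whenever $\sqrt{\mathcal L}\ge\Lambda\varepsilon^{k+1}|y|$, and always for $k=2$. Gradients and lengths in the chart are comparable to the Euclidean ones.

While (E1) holds, the loss decays at rate $\gtrsim\varepsilon^{2k}$. Moreover, by the usual Łojasiewicz argument, the length $\int|d\mathcal L|/|\nabla\mathcal L|$ of the trajectory is at most $\Lambda'\varepsilon^{-k}$ times the initial value of $\sqrt{\mathcal L}$, for a constant $\Lambda'$.

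Start within distance $\delta$ of the center of the chart, so that $\sqrt{\mathcal L}\le\Lambda''\delta$. Put $\delta_0=(1+\Lambda'\Lambda'')\delta$ and $\delta_{k+1}=(1+\Lambda\Lambda')\delta_k$. For $k=0,1$, let stage $k$ last while $\sqrt{\mathcal L}>\Lambda\varepsilon^{k+1}\delta_k$, and let stage 2 be the remaining time.

By the length bound and continuity, the trajectory stays within distance $\delta_k$ of the center during stage $k$, and (E1) holds throughout that stage. Choose $\delta$, independently of $\varepsilon$, so that the ball of radius $\delta_2$ lies inside the chart. The trajectory then has finite length and converges to a point with $\mathcal L=0$. The decay rates $1$, $\varepsilon^2$ and $\varepsilon^4$ in the three stages give the times stated in Theorem 5. ∎
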